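# Bounded Cooperation Approaches the Capacity of Planar Gaussian Relay Networks with Path Loss Exponent Above Two

Claude

*Autonomous unpublished manuscript*

*Abstract*— We compare myopic coding with the best possible omniscient coding on Gaussian relay networks in the plane. The nodes are full duplex, have equal power, keep a minimum distance, and occupy every unit square of a grid. The amplitude gain at distance $d$ is $d^{-\eta/2}$, without fading or phase shifts, and a fixed number of terminals exchange independent messages. For every $\eta>2$, every SNR and every $\epsilon>0$, we show that a fraction $1-\epsilon$ of the entire capacity region is achievable when only the nodes within some distance $k$ of the terminals cooperate. All other relays merely forward packets over point-to-point links, treating interference as noise. The radius $k$ depends neither on the number of relays nor on the positions of the nodes. The neighborhoods of the terminals also determine the capacity region to within the same factor. For $\eta=2$, no finite radius suffices. The proof needs no formula for the capacity, but the radius it gives is very large.

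## I. INTRODUCTION

A wireless network can be run as a graph of point-to-point links, or as a single channel on which all nodes cooperate. The first approach is simple but discards what the nodes overhear. The second is optimal but ties the operation of every node to that of every other node.

Ong and Motani [1] call the second approach *omniscient coding*. They propose *myopic coding*, in which each node cooperates with only a few others. From decode-forward rates on a five-node line, they suggest that a local view may be nearly as good as a global one in a large network. This paper proves a form of that suggestion for planar networks, with the capacity itself as the benchmark.

### A. Coding for Large Relay Networks

The comparison in [1] is with the decode-forward rate of Xie and Kumar [2]. Other cooperative strategies are found in [3]. The sequel [4] treats multiple-access and broadcast relay channels, and shows that myopic decode-forward rates can stay bounded away from zero as the network grows. These works do not show that the loss against an arbitrary code is small.

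The difficulty is that the capacity is unknown. The cut-set bound is achievable within a gap proportional to the number of nodes [5], and a gap of that order is unavoidable in general [6]. For general gains the capacity can even be uncomputable [7]. In our networks the capacity is bounded, so an additive gap that grows with the network gives no information.

Scaling laws [8][9] identify the order of growth of the throughput when there are many flows. Network simplification [10][11] bounds the fraction of an approximate capacity that a few relays or routes retain. Gastpar and Vetterli [12] find the asymptotic capacity in regimes where it grows without bound, using ever more cooperating relays. We know of no earlier result in which a bounded number of cooperating nodes comes within a factor $1-\epsilon$ of the exact capacity of arbitrarily large planar networks at fixed SNR.

### B. Replacing the Network by a Simulation

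We start from an arbitrary omniscient code. The nodes in a disc around a terminal run this code unchanged. One nearby node, the *hub*, simulates the rest of the network. It therefore decodes the messages that leave the disc and can inject those that enter it. Between hubs, ordinary routing suffices.

Connecting the disc to the simulation takes a substantial amount of traffic. For $\eta\le4$, coherent signals do not even weaken as the disc grows. We show that the traffic can nevertheless be concentrated in a band of distances from the terminal. Using discs of very different sizes for different parts of the data then makes its average small everywhere.

Several tools are borrowed. Running many copies of a code and emulating channels digitally follows Koetter, Effros and Médard [13]. Paying for extra links with a small share of existing ones is in the spirit of [14]. Quantization with exactly Gaussian error comes from [15][16]. Summarizing a far field by polynomials on a hierarchy of squares is the idea of the fast multipole method [17]. Averaging over the position of a boundary adapts Baker's shifting technique [18].

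### C. Contributions

Section II defines the model, and Section III gives elementary bounds on omniscient coding. Section IV shows how one-hop links can carry the side traffic of a cooperative scheme. Section V confines an arbitrary code to a bounded disc.

Section VI contains the main result, Theorem 2. In our model, with $\eta>2$ and a fixed number of terminals, cooperation within a bounded distance of the terminals achieves a fraction $1-\epsilon$ of the capacity region. Section VII draws consequences and shows that the result fails at $\eta=2$.

Our codes limit which nodes cooperate. Unlike the codes of [1], they are not decode-forward codes near the terminals, and we do not bound their delay, memory or computation.

## II. SYSTEM MODEL

Fix $P>0$, $d_0\in(0,1/2]$, an integer $m\ge2$ and, unless stated otherwise, $\eta>2$. The letter $c$ denotes positive constants that depend only on these four parameters and may change from line to line. Logarithms are to base 2.

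A *cell* is a half-open unit square of the integer grid. A *network* is a set of nodes $\mathcal N\subset\mathbb R^2$ with pairwise distances at least $d_0$ and at least one node in every cell. The lexicographically first node of a cell is its *representative*. Every node can transmit and receive at the same time, and node $v$ receives

$$Y_v=\sum_{i\ne v}a_{vi}X_i+Z_v,\qquad a_{vi}=|v-i|^{-\eta/2}. \tag{1}$$

The noises are standard Gaussian, independent over nodes and time. This is the path loss model of [1], with its constants absorbed in $P$.

There are $m$ labelled nodes called *terminals*. For each terminal and each nonempty set of other terminals, there is an independent uniform message that the former sends to the latter. Rates may be zero. The model thus includes multiple-relay, multiple-access, broadcast, multicast and interference problems.

A code of length $n$ uses any finite number $T$ of nodes, including the terminals. Each input is a function of the node's messages and past outputs, and each node has expected energy at most $nP$. A rate vector $(R_j)$ is *achievable* if, for every $e>0$ and all large $n$, some code with message sizes $\lceil2^{nR_j}\rceil$ has probability at most $e$ of any error. The number $T$ may grow with $n$. The capacity region $\mathcal C=\mathcal C(\mathcal N)$ is the set of achievable vectors.

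*Definition 1:* A code is *$k$-myopic* if both of the following hold.

1) It uses only nodes within distance $k$ of the line segments joining the terminals.
2) Every node farther than $k$ from all terminals does only *one-hop coding*. That is, it decodes point-to-point codewords from nodes at distance less than 3, treats everything else as noise, and forwards the decoded packets unchanged in the same way.

We write $\mathcal R_k$ for the set of rate vectors achievable by such codes.

For $k\ge1$, at most $ck^2$ nodes do anything other than one-hop coding.

*Definition 2:* For a terminal $t$, the *local region* $\mathcal C_k^t$ is the union of $\mathcal C(\mathcal N')$ over all networks $\mathcal N'$ that have the same nodes and the same labelled terminals as $\mathcal N$ within distance $k$ of $t$.

The nodes and terminals of $\mathcal N'$ outside this disc may be placed in any way that the model allows. So $\mathcal C_k^t$ consists of the rates that cannot be ruled out by looking a distance $k$ from $t$. Clearly $\mathcal R_k\subseteq\mathcal C\subseteq\mathcal C_k^t$.

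We often use a consequence of the minimum distance. For $\gamma>2$, $u\ge1$ and any point $x$,

$$\sum_{v\in\mathcal N:\ 3+|v-x|\ge u}(3+|v-x|)^{-\gamma}=O(u^{2-\gamma}), \tag{2}$$

with a constant depending only on $\gamma$ and $d_0$.

## III. ACHIEVABLE RATES WITH OMNISCIENT CODING

The cut-set bound [19] at a source $s$ limits the rate of each of its messages to

$$R\le\frac12\log\Big(1+P\sum_{v\ne s}a_{vs}^2\Big), \tag{3}$$

where the sum is over the nodes that the code may use. For $\eta>2$ this is at most $c$.

For a lower bound, let $2\le\eta\le4$ and consider one message from $s$ to $t$. We use amplify-forward, as in [12]. Take finitely many relays $v$ with $|v-s|\ge2|s-t|+1$, and let $S=\sum_va_{vs}^2$ over these relays. Then $a_{vs}\le1$ and $4/9\le a_{tv}/a_{vs}\le4$.

The source transmits in one channel use. In the next, each relay sends $\alpha Y_v$, where $\alpha^2=P/(1+P)$. This achieves every rate below

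$$\frac14\log\left(1+\frac{P\alpha^2(4S/9)^2}{1+16\alpha^2S}\right), \tag{4}$$

which tends to infinity with $S$.

## IV. ONE-HOP MYOPIC CODING

### A. Point-to-Point Links

A *link* is an ordered pair of nodes at distance less than 3. Two nodes are linked if their cells coincide or share an edge or a corner. Each node has at most $\nu_0\le c$ outgoing links.

Give each link an independent Gaussian codebook of power $P/\nu_0$. By (2), the total power received at any node is at most $c$. Hence any finite set of links can operate simultaneously at a rate $\rho_0\ge1/c$, treating interference as noise.

### B. From Protocols to Codes

We describe our scheme as a *protocol*, run by finitely many nodes with common randomness. The nodes first draw a *plan* from a finite set. The plan fixes a finite sequence of steps of the following kinds.

1) A *radio step* is one use of the channel (1).
2) In a *packet step*, a node sends an integer $N$ to one or more receivers, who all know a prediction $N'$. The *cost* is the entropy of $N-N'$ under the given plan. The step has a *route*, which is a finite set of cells, connected through edges or corners, containing the sender and the receivers.
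3) A packet may also be *beamed* to receivers off its route that know $N'$. Some representatives $v$ on the route are chosen, with $\sum_va_{iv}\ge g$ for each such receiver $i$. The *duration* of the beam is the cost divided by $\frac12\log(1+g^2P)$.

The *load* of a cell is the expected total cost of the packet steps whose routes contain it. A protocol with $n$ radio steps under every plan has *overhead* $\theta>0$ if:

- each node has expected energy at most $(1+\theta)nP$ in radio steps;
- each cell has load at most $\theta n$;
- the expected total duration of the beams is at most $\theta n$.

Suppose that such a protocol carries uniform messages of sizes $q_j$ with error probability at most $e>0$. We turn it into a code.

*Batches.* A batch consists of $M$ independent runs of the protocol. Each message is masked by adding a uniform offset modulo $q_j$ from the common randomness. The runs and their error indicators are then i.i.d., whatever data they carry.

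Consider a plan of probability $\pi$ and one of its packet steps, of cost $H$. Over the runs with this plan, the vector of differences $N-N'$ lies with high probability in a typical set of size $2^{M\pi H+o(M)}$. A random bin index of $M\pi H+o(M)$ bits therefore lets the receivers recover the vector of integers $N$.

This index is forwarded along a spanning tree of the route, using each link at most once. Each link carries at most $M\theta n+o(M)$ bits per batch. For a beam, the chosen representatives send the index with one common Gaussian codeword while all other nodes are silent. The beams of a batch take at most $M\theta n+o(M)$ channel uses.

*Pipelining.* List the radio steps, single hops and beams of a batch in causal order, plan by plan. The length of the list does not depend on $M$. Let batch $b$ perform operation $j$ in round $b+j$.

A round contains each operation at most once, and its operations belong to different batches. We perform its radio steps and beams one after another, and all its hops simultaneously. We add $2M\theta n$ idle channel uses. A round then fits in

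$$Mn(1+3\theta+\theta/\rho_0)+o(M)$$

channel uses. A large fixed number of batches makes the time spent filling the pipeline negligible.

*Errors and power.* Let $M\to\infty$, and compare with an execution in which all packets arrive correctly. By the union bound, the two agree with probability tending to one. By the law of large numbers, with probability tending to one each node spends energy at most $MnP(1+2\theta+\theta/\rho_0)+o(M)$ per batch. This is within its budget. A node that would exceed its budget stays silent.

With probability tending to one, fewer than $2eM$ runs of each batch fail. An outer code of minimum distance at least $4eM$ corrects these failures. By the Gilbert–Varshamov bound, it can have at least $2^{-M}q_j^{(1-4e)M}$ codewords. Finally, we fix a good value of the common randomness. We have proved the following.

*Lemma 1:* Suppose a protocol with $n$ radio steps and overhead $\theta$ carries messages of sizes $q_j$ with error probability at most $e>0$. Then a rate vector is achievable if its nonzero entries satisfy

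$$R_j<\frac{(1-4e)\log q_j-1}{(1+c\theta)n}. \tag{5}$$

In the resulting code, nodes whose only role is to lie on routes do only one-hop coding.

### C. Sending a Real Number

Suppose a node holds a real number $V$ and its receivers know a prediction $V'$. We use the layered quantizer of [15][16].

From fresh common randomness, draw $U$ uniform on $[0,1)$ and, independently, the length $\Lambda$ of a standard Gaussian vector in $\mathbb R^3$. Put $\Delta=2\sigma\Lambda$ and

$$N=\lfloor V/\Delta+U\rfloor,\qquad N'=\lfloor V'/\Delta+U\rfloor .$$

The node sends $N$, and the receivers compute $\Delta(N-U+1/2)$.

Given $\Lambda$ and the past, the error is uniform on $[-\sigma\Lambda,\sigma\Lambda]$. One coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $[-1,1]$. So the error is Gaussian with mean zero and variance $\sigma^2$, and it is independent of the past.

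Since $E[1/\Lambda]=\sqrt{2/\pi}$, we have

$$\mu:=E|N-N'|=E|V-V'|\,E[1/\Delta]\le E|V-V'|/\sigma .$$

The entropy of $|N-N'|$ is at most that of the geometric law with mean $\mu$, namely $\log(1+\mu)+\mu\log(1+1/\mu)$. The sign adds at most $\min(1,\mu)$. The total is at most $c\log(1+\sqrt\mu)$. This proves the next lemma.

*Lemma 2:* One packet step gives its receivers $V+\sigma G$, where $G$ is standard Gaussian and independent of the past, at a cost of at most

$$c\log\Big(1+\big(E(V-V')^2/\sigma^2\big)^{1/4}\Big).$$

We call this *delivering $V$ with variance $\sigma^2$*. Unless a prediction is specified, $V'=0$. A vector in a given subspace is delivered through its coordinates in an orthonormal basis.

Below, each delivery is repeated at times $\tau=1,\dots,n$, and costs and loads are quoted per radio step. Write $\operatorname{rms}(V)=(n^{-1}\sum_\tau EV_\tau^2)^{1/2}$, with expectations taken under the given plan. This is a norm. By concavity of $\log(1+x^{1/4})$, the cost per radio step is at most

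$$c\log\Big(1+\sqrt{\operatorname{rms}(V-V')/\sigma}\Big)\le c\sqrt{\operatorname{rms}(V-V')/\sigma}. \tag{6}$$

## V. MYOPIC CODING AROUND ONE POINT

Fix $\delta\in(0,1)$, $r\ge1$ and a point $o$. In this section we measure positions from $o$, leaving the grid in place. We will define a radius $k_0>r$ from $\delta$, $r$ and the four parameters alone. Assume that each terminal is either within $r$ of $o$ or *remote*, meaning farther than $k_0$ from $o$.

Take any code of length $n$ whose rate vector lies in $\mathcal C$. By (3), its messages contain at most $cn$ bits in total. Scaling all signals by $\sqrt{1+4\delta}$ gives a code for noise variance $1+4\delta$ and power $(1+4\delta)P$. We call this the *reference code*. Our protocol will reproduce it exactly on a channel with noise variance $1+\delta$.

### A. Choosing the View

Let $h_0=\max(4,\lceil\log r\rceil)$. Let $h_1$ be the least integer for which $J=\sum_{h=h_0}^{h_1}1/h$ is at least $\delta^{-2}$. Draw $h\in\{h_0,\dots,h_1\}$ with probability $1/(Jh)$, and put

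$$K=2^h,\qquad L=K^\kappa,\qquad \kappa=\max\{2,\,10/(\eta-2)\}.$$

Draw $y$ uniformly from the annulus $2L\le|y|\le3L$. The hub is the representative of the cell containing $y$.

The plan consists of $h$, the hub, and the leaders and routes drawn below. It takes finitely many values and is independent of the messages and noises.

Let $u(x)=1+\big||x|-K\big|$. Call a dyadic square of side $\ell\in\{1,2,4,\dots\}$ *admissible* if $u\ge\ell^{3/2}$ throughout it. Every cell is admissible. The maximal admissible squares tile the plane, and we call them *blocks*. The parent of a block is not admissible and $u$ is 1-Lipschitz, so

$$\ell^{3/2}\le u\le6\ell^{3/2}\quad\text{on a block of side }\ell. \tag{7}$$

A block is *inner* if it meets the disc $|x|\le K$, and *outer* otherwise. Its nodes carry the same name. Terminals within $r$ of $o$ are inner. A block that meets the circle $|x|=K$ is a single cell, so inner nodes satisfy $|i|<K+2$. For an inner node $i$ and an outer node $v$, it follows that

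$$\max\{u(i),u(v)\}\le3+|v-i|. \tag{8}$$

The outer blocks that meet the disc $|x|\le L$ are *helper blocks*, and their nodes are *helpers*. They lie in $|x|\le2L$. Let $\mathcal I$ be the set of inner nodes. Let $\mathcal O$ consist of the helpers and all other outer nodes used by the code. Nodes that the code does not use are assigned input zero.

For a dyadic square $Q$, let $\mathcal P_Q$ be the space of vectors obtained by evaluating polynomials of degree at most 22 at the nodes of $Q$. Its dimension is at most 276. Let $\Pi_Q$ be the orthogonal projection onto $\mathcal P_Q$.

Suppose that $v$ is a node in a block $Q$, and that $w$ is a node of the opposite kind (inner or outer). Let $\mathbf a_w$ be the vector of gains from $w$ to the nodes of $Q$. We claim that

$$\|(I-\Pi_Q)\mathbf a_w\|\le c\,(3+|v-w|)^{-8}. \tag{9}$$

To see this, put $d=3+|v-w|$. If $d<100$, use $\|\mathbf a_w\|\le c$.

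Otherwise, (7) and (8) give $\ell\le d^{2/3}$, and all of $Q$ is at distance at least $d/2$ from $w$. The derivatives of order 23 of $x\mapsto|x-w|^{-\eta/2}$ are then at most $cd^{-24}$ on $Q$. Its Taylor polynomial of degree 22 at $v$ has error at most $c\ell^{23}d^{-24}$ at each of at most $c\ell^2$ nodes. So the left side of (9) is at most $c(\ell/d)^{24}\le cd^{-8}$.

### B. Encoding

Each inner node keeps a record of *virtual outputs* for itself, and the hub keeps one for every node of $\mathcal O$. The hub holds the messages of the remote terminals.

At each time, the encoders of the reference code are applied to these records, giving inputs $X^{\mathcal I}$ and $X^{\mathcal O}$. The inner nodes transmit $X^{\mathcal I}$ in a radio step. The inner nodes and the helpers listen, and no other node transmits.

Let $A=(a_{vi})_{v\in\mathcal O,\,i\in\mathcal I}$. To form the next virtual outputs, the hub needs a noisy copy of $AX^{\mathcal I}$, and the inner nodes need one of $F=A^{\mathsf T}X^{\mathcal O}$. Subsections C and D supply these.

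Subsection E shows, without using any cost bound, that the inputs have the same law as in the reference code. We may therefore use $\operatorname{rms}(X_v)\le c$ for all $v$ when bounding costs. Routes to and from the hub are specified in Subsection F.

### C. From the Inner Nodes to the Hub

Let $\Pi$ be the projection on $\mathbb R^{\mathcal O}$ that equals $\Pi_Q$ on each helper block and is zero on the remaining nodes. Write $A=\Pi A+B$.

*1) The part $B$.* Let $D$ be the diagonal matrix with entries $u(i)^4$ for $i\in\mathcal I$. In a helper row, (8) and (9) give

$$|(BD)_{vi}|\le c(3+|v-i|)^{-4}.$$

By (2), these rows form a matrix with bounded absolute row and column sums, and hence with bounded operator norm. Every other row has $|v|>L$. The sum of the squared entries of those rows is at most $cK^2K^8L^{2-\eta}\le c$. Thus $\|BD\|\le c_1$ for a constant $c_1$.

Each inner node $i$ delivers $X_i$ to the hub with variance $\delta u(i)^8/c_1^2$. By (6), this costs at most $(c/\delta)u(i)^{-2}$. The hub applies $B$ and obtains $BX^{\mathcal I}$ plus Gaussian noise of covariance at most $\delta I$.

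*2) The part $\Pi A$.* The helpers have physically received their entries of $Y=AX^{\mathcal I}+Z$. In a helper block $Q$, every dyadic subsquare, including $Q$ itself, chooses a *leader*. The leader is the representative of an independent, uniformly random cell of the subsquare. The block then proceeds as follows.

- Each helper delivers its output to the leader of its cell with variance $\delta/2$.
- The leader of a square $Q'$ of side $s$ concatenates what it has received and applies $\Pi_{Q'}$. It delivers the result, a vector in $\mathcal P_{Q'}$, with variance $\delta/(4s)$.
- This delivery goes to the leader of the parent square, or to the hub if $Q'=Q$.

At each level, $\mathcal P_Q$ lies in the direct sum of the spaces $\mathcal P_{Q'}$, and these direct sums are nested. The variances of the levels add up to at most $\delta$. So the hub obtains $\Pi Y$ plus Gaussian noise of covariance at most $\delta\Pi$. Adding the two parts gives $AX^{\mathcal I}$ plus Gaussian noise of covariance at most $(1+3\delta)I$.

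The outputs $Y_v$ can be large, but neighboring outputs are close. Indeed,

$$|a_{vi}-a_{wi}|\le c|v-w|\big(|v-i|^{-1-\eta/2}+|w-i|^{-1-\eta/2}\big).$$

Since $1+\eta/2>2$, summing over $i$ gives $\operatorname{rms}(Y_v-Y_w)\le c(1+|v-w|)$ for helpers $v$ and $w$.

Within a block, a receiving leader $w$ therefore predicts the constant vector with entries $Y_w$. Constant vectors belong to $\mathcal P_{Q'}$. For a square of side $s$, each coordinate of the prediction error has rms at most $cs^2$, so the delivery costs at most $c\log(2s/\delta)$. A delivery from a helper to its cell leader costs at most $c\log(2/\delta)$ and stays in the cell.

We route from a leader along its row to the column of its parent's leader, and then along that column. A given cell of the parent square lies on this route with probability at most $c/s$. The resulting load on a helper cell is at most

$$\sum_{s=1,2,4,\dots}\frac cs\log\frac{2s}\delta\le\frac c\delta. \tag{10}$$

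The final delivery to the hub uses no prediction. Its coordinates have rms at most $cLK^2$, so it costs at most $ch/\delta$ per block.

### D. From the Hub to the Inner Nodes

*1) The case $\eta>4$.* Put $\beta=\min\{1,(\eta-4)/4\}$. On an inner block $Q$ of side $\ell$, write $F=\Pi_QF+F'$. By (2), (8) and (9),

$$\operatorname{rms}(F_i)\le cu(i)^{-2\beta},\qquad\operatorname{rms}(F'_i)\le cu(i)^{-6}. \tag{11}$$

Let $b$ be the largest power of two not exceeding $\ell^{\beta/2}$. Choose a uniformly random cell of $Q$, and mark the cells of $Q$ congruent to it modulo $b$ in both coordinates. Each dyadic subsquare of side $b$ contains one marked cell. There are three kinds of delivery.

- The hub delivers $F_i'$ to each node $i$ with variance $\delta$. This costs at most $(c/\delta)u(i)^{-3}$.
- The hub delivers $\Pi_QF$ with variance $\delta\ell^{-6}$ to all marked representatives at once. This costs at most $ch/\delta$. The route runs to the chosen cell, and then along the rows and columns of $Q$ through the marked cells. A given cell of $Q$ lies on these rows or columns with probability at most $2/b$.
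- Each marked representative delivers to each node of its subsquare that node's entry of the noisy vector. It uses variance $\delta$ and a route inside the subsquare. By (7) and (11), the entry has rms at most $c\ell^{-3\beta}$. There are at most $cb^2$ such deliveries per subsquare, each of cost at most $(c/\delta)\ell^{-3\beta/2}$.

Each inner node adds the two values delivered to it. Together the nodes obtain $F$ plus Gaussian noise of covariance at most $3\delta I$. Apart from the routes to and from the hub, the load on a cell of $Q$ is at most

$$\frac{ch}{\delta b}+\frac c\delta\,b^2\ell^{-3\beta/2}\le\frac{ch}\delta\,u^{-\beta/3}. \tag{12}$$

*2) The case $2<\eta\le4$.* Put $\beta=1$. Here $F$ may grow without bound with $T$, so we do not send it. Instead, the hub beams its messages at the start, and every integer that it receives, to all inner nodes. Each inner node repeats the hub's computation and finds $F$ exactly.

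The predictions of these integers depend only on common randomness, so beaming them has the same cost as receiving them. Subsection F shows that this cost, with the messages included, is at most $\Gamma_h=(ch/\delta)L^{2/3}$ per radio step. Let $\Gamma=\max_h\Gamma_h$, and choose $g$ with $\frac12\log(1+g^2P)\ge\Gamma/\delta$.

Since $\eta\le4$ and every cell is occupied, $\sum_v|v|^{-\eta/2}$ over distant representatives diverges, uniformly over networks. We can therefore fix $\lceil\Gamma/\delta\rceil$ annuli about $o$ with the following properties.

- They lie beyond $3\max_hL$, and their radii do not depend on the network.
- No cell meets two of them.
- The representatives in each one have total gain at least $g$ to every inner node.

The plan picks one annulus uniformly, and its representatives form the beams. The route follows the outward ray from $y$ to this annulus and includes all cells that meet the annulus. The annuli add at most $\delta$ to any load, and the beams last at most $\delta$ per radio step. We account for the ray in Subsection F.

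In both cases, we take $k_0$ so large that, under every plan, all cells used lie in the disc of radius $k_0$. In particular, remote terminals are outer nodes.

### E. Decoding

Each inner node adds its copy of $F_i$ to its physical output. The hub takes its copy of $AX^{\mathcal I}$ and adds the signals that the nodes of $\mathcal O$ would receive from one another.

The resulting vector, indexed by $\mathcal I\cup\mathcal O$, is the noiseless output of (1) for the inputs $(X^{\mathcal I},X^{\mathcal O})$, plus an error. Given the plan, this error is a fixed linear function of the present channel noises and delivery errors. It is therefore centered Gaussian and independent of the past. Its inner and outer parts involve disjoint sets of these variables. So its covariance $\Sigma$ is known and satisfies

$$\Sigma\preceq(1+4\delta)I .$$

The nodes now add a Gaussian vector of covariance $(1+4\delta)I-\Sigma$, drawn from fresh common randomness. They record the sums as virtual outputs.

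By induction on time, the messages, inputs and virtual outputs have exactly the same joint law as in the reference code, under every plan. After $n$ radio steps, the inner terminals apply their decoders, and the hub applies those of the remote terminals.

### F. The Load

Every delivery to or from the hub has a designated cell at its other end. Choose a uniformly random point $x$ in that cell. The route consists of the cells met by going radially outward from $x$ to the circle of radius $|y|$, and then along that circle to $y$.

The designated cell is of one of two types. It may contain a given inner node, with cost at most $(c/\delta)u^{-2}$. Or it may be uniform in a block, with cost at most $ch/\delta$ per block. By (7), $\ell^{-2}\le cu^{-4/3}$. So the expected cost is spread over points $|x|\le2L$ with density at most $(ch/\delta)u(x)^{-4/3}$.

Regard $u$ as a function of the radius $s$. Since $s\le K+u(s)$,

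$$\int_0^zu(s)^{-4/3}s\,ds\le c(K+z^{2/3}). \tag{13}$$

As $L\ge K^2$, the total cost is at most $\Gamma_h$, as claimed earlier.

A given cell meets the circle of radius $|y|$ with probability at most $c/L$. The same holds for the outward ray from $y$. These parts of the routes add a load of at most $(ch/\delta)L^{-1/3}$.

Now consider a cell whose center is at distance $z$ from $o$. The radial segment from $x$ meets it only if $|x|\le z+1$ and the direction of $x$ lies in an arc of angle $c/(1+z)$. The radial segments thus add at most

$$\frac{ch}{\delta(1+z)}\int_0^{z+1}u(s)^{-4/3}s\,ds .$$

For $z\le K/2$ we have $u\ge K/2$ in the integral, and this is at most $(ch/\delta)K^{-1/3}$. For $z>K/2$, (13) bounds it by $(ch/\delta)(K/z+K^{-1/3})$.

Combine these bounds with (10) and (12). Given $h$, the load of the cell, apart from the annuli, is at most

$$\frac c\delta\left[hK^{-\beta/3}+\frac{hK}z\mathbf 1\{K<2z\}+\mathbf 1\{K/2<z\le2K^\kappa\}\right]. \tag{14}$$

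We average the three terms in brackets with the weights $1/(Jh)$.

- The first gives $J^{-1}\sum_h2^{-\beta h/3}\le c/J$.
- The second gives $J^{-1}\sum_{2^h<2z}2^h/z\le4/J$.
- The third is nonzero only if $z>8$ and $(\log z-1)/\kappa\le h<\log z+1$. The endpoints of this range have ratio at most $2\kappa$, so it gives at most $c/J$.

Every cell therefore has load at most $c/(\delta J)+\delta\le c\delta$ per radio step.

Finally, given $h$, the point $y$ lies in a fixed strip of width 3 with probability at most $c/L$. The average of this over $h$ is at most $c/J\le c\delta$. We have proved the following theorem.

*Theorem 1:* Let $\eta>2$, $\delta\in(0,1)$ and $r\ge1$. There is a radius $k_0(\delta,r)>r$ with the following property. Suppose that every terminal of a network is within $r$ of a point $o$ or farther than $k_0$ from it. Then any code of length $n$ with rate vector in $\mathcal C$ can be replaced by a protocol such that:

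1) it has $n$ radio steps with noise variance $1+\delta$, has overhead $c\delta$, and uses only cells inside the disc of radius $k_0$ about $o$;
2) a hub takes the place of all remote terminals, and the joint law of the messages and their estimates is unchanged;
3) the hub lies in the cell of $o+y$, where the law of $y$ does not depend on $o$, the network or the code, and gives probability at most $c\delta$ to every strip of width 3.

The protocol can be run in any network that has the same nodes in this disc.

## VI. $k$-MYOPIC CODING

We now join several such protocols. Fix $\delta\in(0,1)$.

### A. Grouping the Terminals

For $r\ge1$, let $\nu=c\,k_0(\delta,r)^2$ bound the number of nodes in $m$ discs of radius $k_0(\delta,r)$. Choose a separation $d(r)\ge4k_0(\delta,r)$ so large that

$$\nu^2(\nu/\delta)^{1/4}d(r)^{-\eta/4}\le\delta. \tag{15}$$

Put $r_1=1$ and $r_{j+1}=r_j+d(r_j)$, and define

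$$k=2+\max_{j\le m}k_0(\delta,r_j).$$

Start at stage 1 with each terminal as the center of its own group. If two centers are within $d(r_j)$ of each other at stage $j$, merge their groups, keep one of the two centers, and go to stage $j+1$. The process stops at some stage $j\le m$. With $r=r_j$, every terminal is then within $r$ of its center, and the centers are more than $d(r)$ apart. Write $k_0=k_0(\delta,r)$.

Let $\mathbf R\in\bigcap_t\mathcal C_k^t$, and fix $e>0$ and a large $n$. For each center $o$, choose a network that agrees with $\mathcal N$ within distance $k$ of $o$ and achieves $\mathbf R$. Choose a code for it of length $n$ and error probability at most $e$.

In that network, each terminal outside the group of $o$ is either at its true position or farther than $k$ from $o$. In both cases it is remote. So Theorem 1 gives a protocol that can be run in $\mathcal N$ around $o$. We couple these protocols so that they use the same offset $y$.

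### B. Running the Groups Together

The radio steps of all groups take place simultaneously. After each one, every transmitter $i$ delivers $a_{vi}X_i$ to every listener $v$ in another disc. It uses variance $\delta/\nu$ and routes along the segment from $i$ to $v$.

The listener subtracts these values. It then adds independent Gaussian noise to bring its noise variance to exactly $1+\delta$. Each group now sees precisely the channel required by Theorem 1.

There are at most $\nu^2$ such deliveries, each over a distance of at least $d(r)/2$. By (6) and (15), they cost at most $c\delta$ in total per radio step.

### C. Forwarding the Messages

Let $p=\lceil1/\delta\rceil$. Message $j$ is made of $p$ parts, each of size $\lceil2^{nR_j}\rceil$. We run the protocols in $p+1$ phases of $n$ radio steps each.

1) In phase $f\le p$, each source feeds part $f$ of each of its messages into the protocol of its group. Destinations in the same group decode that part directly.
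2) The hub of the source's group plays the destinations outside the group, so it also obtains an estimate. After the phase, it sends this estimate to the hub of each other group containing a destination. Between centers $o$ and $o'$, the route follows the segment from $o+y$ to $o'+y$.
3) In phase $f+1$, the receiving hub plays the source and feeds the estimate into its own protocol. The destinations in its group decode it.

All remaining message inputs are dummies. Every input is masked by a fresh uniform offset, which is removed after decoding. Each run thus sees independent uniform messages, even after an earlier error, and all the bounds of Theorem 1 apply to it. The total error probability is at most $m(p+1)e$.

The packets between hubs cost at most $cn$ per phase. A given cell lies on the segment from $o+y$ to $o'+y$ only if $y$ is in a certain strip of width 3. By Theorem 1, these packets add a load of at most $c\delta n$ per phase.

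The combined protocol has $(p+1)n$ radio steps and overhead $c\delta$. All its routes stay within $k_0+2$ of the segments joining the terminals. Outside the discs, nodes only lie on routes. By Lemma 1, $k$-myopic codes achieve every vector whose nonzero entries are below

$$\frac{(1-4m(p+1)e)\,pnR_j-1}{(1+c\delta)(p+1)n}.$$

As $e\to0$ and $n\to\infty$, this tends to a limit of at least $(1-c\delta)R_j$. Taking $\delta$ to be a small constant multiple of $\epsilon$ proves the main result.

*Theorem 2:* Let $\eta>2$, $P>0$, $d_0\in(0,1/2]$, $m\ge2$ and $\epsilon\in(0,1)$. There is a radius $k$, depending only on these five numbers, such that for every network as in Section II and every choice of its $m$ terminals,

$$(1-\epsilon)\bigcap_t\mathcal C_k^t\ \subseteq\ \mathcal R_k\ \subseteq\ \mathcal C\ \subseteq\ \bigcap_t\mathcal C_k^t, \tag{16}$$

where $t$ ranges over the terminals. In particular, $(1-\epsilon)\,\mathcal C\subseteq\mathcal R_k$.

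## VII. COMPARISON WITH OMNISCIENT CODING

Theorem 2 also applies to finite networks. Take any $T$ nodes with pairwise distances at least $d_0$. Suppose that they occupy every cell that comes within distance $k$ of the segments joining the terminals. Adding the center of each empty cell gives a network in our sense and can only enlarge the capacity region. A $k$-myopic code uses none of the added nodes. So $k$-myopic codes achieve a fraction $1-\epsilon$ of the capacity region of the $T$-node network, whatever the value of $T$.

The theorem also says that capacity is a local quantity. If $\mathcal N$ and $\mathcal N'$ have the same terminals and the same nodes within distance $k$ of each terminal, then (16) gives

$$(1-\epsilon)\,\mathcal C(\mathcal N')\subseteq\mathcal C(\mathcal N).$$

For example, let $C(t)$ be the capacity from the origin to $t$ on the lattice $\mathbb Z^2$. By (16) and translation invariance, $C(t)\ge(1-\epsilon)C(t')$ whenever $|t|,|t'|>k$. Hence, for $\eta>2$, $C(t)$ converges as $|t|\to\infty$ to a limit that does not depend on the direction.

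Some cooperation is necessary. If every node, including the source, uses only point-to-point links, the rate stays bounded as $\eta$ decreases to 2, since the source has boundedly many links. The sum $S$ in (4), on the other hand, can be made arbitrarily large as $\eta$ decreases to 2. Pure one-hop coding can therefore lose an arbitrarily large factor.

At $\eta=2$, no finite radius is enough. Every cell is occupied, so $S$ is unbounded and (4) achieves every rate. For $j\ge0$, a $k$-myopic code from $s$ to $t$ uses at most $c2^j\min(2^j,1+k)$ nodes at distances between $2^j$ and $2^{j+1}$ from $s$. The sum in (3) is then at most $c\log(2+k)$. This proves that the range of $\eta$ in Theorem 2 cannot be extended to its endpoint.

*Theorem 3:* Let $\eta=2$, and consider a network as in Section II with two terminals and one message. Omniscient coding achieves every finite rate by using enough relays. The rate of $k$-myopic coding is at most $\frac12\log(1+c\log(2+k))$.

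## VIII. CONCLUSION

For planar Gaussian networks with a minimum node distance, no empty cells, gains $d^{-\eta/2}$ with $\eta>2$, and a fixed number of terminals, a local view is asymptotically as good as a global one. This holds at every SNR and against every code. A bounded number of nodes near the terminals cooperate, and the rest of the network is used as a graph of point-to-point links.

The radius given by our proof is far from practical. It is doubly exponential in $\epsilon^{-2}$ for $\eta>4$, and larger still for $\eta\le4$. We do not know the true dependence on $\epsilon$. The proof also uses the smoothness of the gains and the many parallel routes of the plane. It does not cover arbitrary phases, nodes confined to a line, or a number of terminals that grows with the network.
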